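# Games with normal joint chance constraints: a sharp threshold for approximate equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave games in which each player's strategy must satisfy a system of random linear inequalities jointly with probability $\alpha\in(1/2,1)$. Strategies are non-negative, the coefficients are jointly normal with non-negative means, the right-hand sides are positive constants, and playing zero secures a non-negative payoff. For arbitrary correlations, we prove that an equilibrium exists up to a factor $1+1/(eq^2)$ in the payoffs, where $q$ is the standard normal $\alpha$-quantile. The constant $1/e$ is optimal. For independent rows with positive definite, entrywise non-negative covariance matrices, there is a critical factor $\rho^*(\alpha)>1$. A $\rho$-approximate equilibrium always exists when $\rho\ge\rho^*(\alpha)$. When $1\le\rho<\rho^*(\alpha)$, deciding its existence in quadratic games, up to a given additive tolerance, is $\Sigma_2^p$-complete. Deciding the existence of an exact Nash equilibrium is also $\Sigma_2^p$-hard for two-player zero-sum games.

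*Keywords:* Chance-constrained game; Joint chance constraint; Approximate Nash equilibrium; Polynomial hierarchy

## 1. Introduction

The classical existence theorems of game theory rest on convexity. Nash [9] obtained it by passing to mixed strategies, and Rosen [15] assumed convex strategy sets and concave payoffs. When the data of a game are random, a player may require a payoff to be attained, or a constraint to hold, with a prescribed probability. This leads to chance-constrained games [17]. Individual normal chance constraints with probability level above $1/2$ preserve convexity, and the resulting zero-sum games can be solved by second-order cone programming [18].

Joint chance constraints need not preserve convexity. Peng, Singh and Lisser [13] studied games with such constraints for independent normal rows and proved two existence theorems. The first uses [6] and requires the probability level to exceed a threshold that depends on the data. They point out that it leaves most cases open. The second holds from the level $F(1)\approx0.84$ on, where $F$ is the standard normal distribution function. It requires non-negative means and covariances, strategy sets that are convex in logarithmic variables, and payoffs that are non-increasing in the player's own strategy. The last condition excludes a producer who gains by producing more.

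Later work gives sufficient conditions for other distributions and for dependent rows [11,12,14]; see also [21,24] on convexity at high probability levels. We know of no result in this literature on the complexity of the existence question, or on the best approximate equilibrium that can be guaranteed without convexity.

In this paper, we answer both questions for games with non-negative mean coefficients and positive right-hand sides, in which each player can secure a non-negative payoff by playing zero. No monotonicity of the payoffs is assumed. Call a feasible profile a $\rho$-equilibrium if no player can obtain more than $\rho$ times the current payoff by a feasible deviation. Let $\alpha\in(1/2,1)$ be the probability level and $q=F^{-1}(\alpha)$. We prove the following.

1. For jointly normal coefficients with arbitrary covariance, a $(1+1/(eq^2))$-equilibrium exists, whatever the numbers of players, variables and rows.
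2. Under the distributional assumptions of [13, Theorem 3.14], there is a least factor $\rho^*(\alpha)$ that can always be guaranteed. It satisfies $q^2(\rho^*(\alpha)-1)\to1/e$ as $\alpha\to1$. We have no closed form for it, but our bounds give, for example, $1.096<\rho^*(0.95)<1.102$.
3. Under the same assumptions, fix rational $\alpha$ and $\rho\in[1,\rho^*(\alpha))$. For quadratic payoffs and polyhedral deterministic constraints, deciding the existence of a $\rho$-equilibrium, up to a given additive tolerance, is $\Sigma_2^p$-complete. If $\rho>1$, distinguishing games with an exact equilibrium from games with no $\rho$-equilibrium is NP-complete in the same sense.
4. Deciding the existence of a Nash equilibrium is $\Sigma_2^p$-hard for two-player zero-sum games that satisfy every hypothesis of [13, Theorem 3.14] except monotonicity.

Thus, unless NP = coNP, neither existence nor non-existence of a Nash equilibrium in the model of [13] can be characterized by certificates that are checkable in polynomial time.

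Several of our ingredients have precedents. Existence of equilibria is known to be $\Sigma_2^p$-complete for some games with discrete strategies [2,16]. Xie, Ahmed and Jiang [23] showed, in a distributionally robust model, that allocating risk among rows can encode binary choices. Christodoulou et al. [3] turned congestion games without approximate equilibria into NP-hardness proofs, and our reduction uses a non-existence example in the same spirit. Obtaining approximate equilibria by convexification goes back to Starr [19]. Our convex relaxation is an integrated chance constraint in the sense of Klein Haneveld [7], and we analyze it by the tangent-line use of Ehrhard's inequality found in Kwapień [8].

Section 2 describes the model. Section 3 proves the existence results and their optimality. Section 4 proves the complexity results.

## 2. The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ has a compact convex set $X^i\subset\mathbb R^{m_i}_+$, a payoff function $u_i$ on $\prod_jX^j$, and random constraints $A^ix^i\le b^i$, where $b^i$ is a positive deterministic vector. After scaling the rows, we take $b^i=\mathbf 1$, the vector of ones. We write $x^{-i}$ for the strategies of the other players.

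Throughout, $\alpha\in(1/2,1)$, $q=F^{-1}(\alpha)$ and $\theta=-\log\alpha$. For a random matrix $A$ with $m$ columns, put
$$C_\alpha(A)=\{x\in\mathbb R^m_+\mid \mathbb P\{Ax\le\mathbf 1\}\ge\alpha\}.$$
This set is closed by Fatou's lemma, and it contains the segment from $0$ to each of its points. The feasible strategy set of player $i$ is $S^i=X^i\cap C_\alpha(A^i)$.

For $\rho\ge1$ and $\eta\ge0$, a profile $x\in\prod_iS^i$ is a *$(\rho,\eta)$-equilibrium* if
$$u_i(y^i,x^{-i})\le\rho\,u_i(x)+\eta,\qquad\forall\,y^i\in S^i,\ i\in I.$$
It is a *$\rho$-equilibrium* if $\eta=0$. The $1$-equilibria are the Nash equilibria.

**Assumption 2.1.** For each $i\in I$, the function $u_i$ is continuous and is concave in $x^i$. Moreover, $0\in X^i$ and $u_i(0,x^{-i})\ge0$ for all $x^{-i}$.

We use two assumptions on a random matrix. The second is that of [13, Theorem 3.14], and it implies the first.

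**Assumption 2.2.** The entries are jointly normal, possibly degenerate, with non-negative means.

**Assumption 2.3.** The rows are independent, and row $k$ has distribution $\mathcal N(\mu_k,\Sigma_k)$, where $\mu_k\ge0$ and $\Sigma_k$ is positive definite with non-negative entries.

In both cases, $\mu_k^Tx$ and $\sigma_k(x)$ denote the mean and the standard deviation of $(Ax)_k$. Put $\psi=-\log F$. Under Assumption 2.3, we have $C_\alpha(A)=\{x\ge0\mid R(x)\le\theta\}$, where
$$R(x)=\sum_k\psi(h_k(x)),\qquad h_k(x)=\frac{1-\mu_k^Tx}{\sigma_k(x)},\qquad h_k(0)=+\infty.$$
We call $R(x)$ the *risk* of $x$. If $R(x)\le\theta$, then every $h_k(x)\ge q>0$. Since $\mu_k^Tx$ and $\sigma_k(x)$ are non-decreasing on $\mathbb R^m_+$, it follows that
$$0\le x'\le x,\quad R(x)\le\theta\quad\Longrightarrow\quad R(x')\le R(x).\tag{2.1}$$

## 3. Existence of approximate Nash equilibrium

We use two classical properties of the standard Gaussian measure $\gamma_N$ on $\mathbb R^N$.

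- *Isoperimetric inequality* [1]. If a closed set has measure at least $F(q)$, then its closed $r$-neighborhood has measure at least $F(q+r)$.
- *Ehrhard's inequality* [4]. For convex sets $B_0,B_1$ with measures in $(0,1)$, the function $\lambda\mapsto F^{-1}\big(\gamma_N((1-\lambda)B_0+\lambda B_1)\big)$ is concave on $[0,1]$.

Let $f_x=\max_k(Ax)_k$. Under Assumption 2.2, we can write $A$ as an affine function of a standard normal vector. Then $f_x$ is a convex function of this vector, with Lipschitz constant at most $\max_k\sigma_k(x)$.

**Lemma 3.1.** *Let Assumption 2.2 hold and $x\in C_\alpha(A)$. Then $\mathbb P\{f_x\le1+t\}\ge F(q+qt)$ for all $t\ge0$.*

**Proof.** Each row holds with probability at least $\alpha$, so $\mu_k^Tx+q\sigma_k(x)\le1$. As $\mu_k^Tx\ge0$, we get $\sigma_k(x)\le1/q$. Hence $f_x\le1+t$ on the $qt$-neighborhood of $\{f_x\le1\}$, and the isoperimetric inequality applies. □

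Let $Z$ be standard normal with density $\varphi$. Put $\bar F=1-F$ and
$$L(v)=\mathbb E(Z-v)_+=\int_v^\infty\bar F(t)\,dt.$$
The function $w\mapsto\mathbb E[Z\mid Z>w]=\varphi(w)/\bar F(w)$ increases continuously from $0$ to $\infty$. Let $w<q$ be the point at which it equals $q$, and define
$$\bar\rho(\alpha)=1+\frac{L(q)}{q\bar F(w)},\qquad \widehat C_\alpha(A)=\Big\{x\ge0\ \Big|\ \mathbb E(f_x-1)_+\le\frac{L(q)}q\Big\}.$$
The set $\widehat C_\alpha(A)$ is closed and convex.

**Lemma 3.2.** *Under Assumption 2.2,*
$$C_\alpha(A)\subset\widehat C_\alpha(A)\subset\bar\rho(\alpha)\,C_\alpha(A),\qquad\text{and}\qquad\bar\rho(\alpha)\le1+\frac1{eq^2}.$$

**Proof.** If $x\in C_\alpha(A)$, Lemma 3.1 gives $\mathbb E(f_x-1)_+\le\int_0^\infty\bar F(q+qt)\,dt=L(q)/q$. This is the first inclusion.

For the second, write $\bar\rho=\bar\rho(\alpha)$ and suppose that $\mathbb P\{f_x\le\bar\rho\}<\alpha$. We show that $x\notin\widehat C_\alpha(A)$. If this probability is zero, then $\mathbb E(f_x-1)_+\ge\bar\rho-1>L(q)/q$.

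Otherwise $f_x$ is a non-constant convex function, so it is unbounded above. By Ehrhard's inequality applied to its sublevel sets, $G(t)=F^{-1}(\mathbb P\{f_x\le t\})$ is concave on the half-line where it is finite. This half-line contains $\bar\rho$, and $G=-\infty$ outside it. By right-continuity, there is $t_1>\bar\rho$ with $G(t_1)<q$. A supporting line at $t_1$ gives
$$G(t)\le q+p(t-t_1),\qquad\forall\,t\in\mathbb R,$$
where $p>0$ because $G(t)\to\infty$. For every real $v$,
$$L(v)\ge\mathbb E\big[(Z-v)1_{\{Z>w\}}\big]=(q-v)\bar F(w).\tag{3.1}$$
Therefore
$$\mathbb E(f_x-1)_+\ge\int_1^\infty\bar F\big(q+p(t-t_1)\big)\,dt=\frac{L(q-p(t_1-1))}{p}\ge(t_1-1)\bar F(w)>\frac{L(q)}q .$$

It remains to bound $\bar\rho$. Tail integrals of log-concave functions are log-concave, so $L$ is log-concave. Equality holds in (3.1) at $v=w$, so $(\log L)'(w)=-1/(q-w)$. Hence
$$L(q)\le L(w)/e=(q-w)\bar F(w)/e.$$
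Finally, $0\le\operatorname{Var}(Z\mid Z>w)=1+wq-q^2$ gives $q-w\le1/q$. □

Define the *critical factor* $\rho^*(\alpha)$ as the least $\rho\ge1$ such that
$$\operatorname{conv}C_\alpha(A)\subset\rho\,C_\alpha(A)$$
for every matrix $A$, of any size, that satisfies Assumption 2.3. By Lemma 3.2, $\rho=\bar\rho(\alpha)$ has this property. A least value exists because the sets $C_\alpha(A)$ are closed.

**Lemma 3.3.** *Let $q_j=F^{-1}(\alpha^{1/j})$. For all integers $1\le j<K$,*
$$1<1+\frac jK\Big(\frac{q_K}{q_j}-1\Big)\le\rho^*(\alpha)\le\bar\rho(\alpha).$$
*The lower bound is witnessed by matrices with independent entries. Moreover, $q^2(\rho^*(\alpha)-1)\to1/e$ as $\alpha\to1$.*

**Proof.** Consider the $K$ rows $y_k+Z_kx_k\le1$ in the variables $(x,y)$, with independent standard normal $Z_k$. For a set $J$ of $j$ rows, let $z^J$ have $(x_k,y_k)=(1/q_j,0)$ for $k\in J$ and $(x_k,y_k)=(0,1)$ otherwise. At $z^J$, the system holds with probability $\alpha$.

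Put $p=j/K$. The average $z$ of the points $z^J$ has $(x_k,y_k)=(p/q_j,1-p)$ for all $k$. At $z/\rho$, the system holds with probability
$$F\big(q_j(\rho-1+p)/p\big)^K.$$
This is less than $\alpha$ whenever $\rho<1+p(q_K/q_j-1)$.

Fix such a $\rho\ge 1$ and multiply all these points by a number slightly below $1$. The probabilities at the points $z^J$ then exceed $\alpha$, while the probability at $z/\rho$ stays below $\alpha$. No row has an atom at $1$ at any of these points. Hence the strict inequalities persist when an independent centered normal variable of small positive variance is added to every entry. The resulting matrix satisfies Assumption 2.3, so $\rho<\rho^*(\alpha)$.

As $\alpha\to1$, we have $\bar F(q_j)\sim\bar F(q)/j$. Since $\bar F(t)\sim\varphi(t)/t$, this gives $q_j^2=q^2+2\log j+o(1)$. Thus $\liminf q^2(\rho^*(\alpha)-1)\ge p\log(1/p)$ for every rational $p\in(0,1)$. Let $p\to1/e$, and use Lemma 3.2 for the matching upper bound. □

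**Remark 3.4.** Numerical evaluation of these bounds with $j=1$ and $K=3$ gives
$$1.096<\rho^*(0.95)\le\bar\rho(0.95)<1.102,\qquad1.055<\rho^*(0.99)\le\bar\rho(0.99)<1.057.$$
For comparison, the CVaR approximation [10] of a single centered row already shrinks its feasible set by the factor $\varphi(q)/(q(1-\alpha))$, which is about $1.254$ at $\alpha=0.95$.

**Theorem 3.5.** *Consider games that satisfy Assumption 2.1.*

1. *If every $A^i$ satisfies Assumption 2.2, there is a $\rho$-equilibrium for every $\rho\ge\bar\rho(\alpha)$, and in particular for $\rho=1+1/(eq^2)$.*
2. *If every $A^i$ satisfies Assumption 2.3, there is a $\rho$-equilibrium for every $\rho\ge\rho^*(\alpha)$.*
3. *If $1\le\rho<\rho^*(\alpha)$, some two-player game satisfying Assumption 2.3 has no $\rho$-equilibrium.*

**Proof.** Put $T^i=X^i\cap\widehat C_\alpha(A^i)$ in case 1, and $T^i=\operatorname{conv}S^i$ in case 2. In both cases $T^i\subset X^i$ is non-empty, compact and convex. Since $0\in X^i$, we have $S^i\subset T^i\subset\rho S^i$.

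The payoffs $u_i(y^i,y^{-i}/\rho)$ are continuous on $\prod_iT^i$ and concave in $y^i$. Hence the game that they define has a Nash equilibrium $y$ [15]. The profile $x=y/\rho$ is feasible, and concavity gives
$$\rho\,u_i(x)\ge u_i(y^i,x^{-i})+(\rho-1)u_i(0,x^{-i})\ge\max_{v\in S^i}u_i(v,x^{-i}).$$

In case 3, choose $A$ and $z\in\operatorname{conv}C_\alpha(A)\subset\mathbb R^d$ with $z/\rho\notin C_\alpha(A)$. Give player 1 the matrix $A$ and a box $X^1\ni0$ so large that $z\in\operatorname{conv}S^1$. Give player 2 the set $[0,1]^d$ and one centered row of such small variance that $S^2=[0,1]^d$. Let
$$u_1(x,\lambda)=\lambda^Tx,\qquad u_2(x,\lambda)=\lambda^T(z/\rho-x).$$
By (2.1), no $x\in S^1$ satisfies $x\ge z/\rho$, so player 2 can always obtain a positive payoff. At a $\rho$-equilibrium we would therefore have $u_2>0$. Then $\rho\lambda^Tx<\lambda^Tz\le\max_{v\in S^1}\lambda^Tv$, which contradicts the condition for player 1. □

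## 4. Complexity of the existence problem

In this section, $\alpha$ and $\rho$ are fixed rational numbers. A *quadratic game* is given by rational data as follows. Each $X^i\subset[0,1]^{m_i}$ is a polytope containing $0$, described by linear inequalities. Each $A^i$ satisfies Assumption 2.3. The payoffs are
$$u_i(x)=(x^i)^T\Big(v^i+\sum_{j\in I}M^{ij}x^j\Big),$$
with $M^{ii}$ negative semidefinite. Such a game satisfies Assumption 2.1.

The function $F$, logarithms and square roots can be evaluated in time polynomial in the required number of bits. To avoid exact comparisons of real numbers, we include a rational tolerance $\eta>0$ in the input and consider two promise problems for quadratic games.

- EQ$(\alpha,\rho)$: answer yes if there is a $\rho$-equilibrium, and no if there is no $(\rho,\eta)$-equilibrium.
- GAP$(\alpha,\rho)$: answer yes if there is a Nash equilibrium, and no if there is no $(\rho,\eta)$-equilibrium.

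Hardness of these problems implies hardness of their versions without a tolerance. Recall that $\Sigma_2^p$ consists of the problems expressible as $\exists s\,\forall t\,\Pi(s,t)$, with strings of polynomial length and a polynomial-time predicate $\Pi$.

**Theorem 4.1.** *Let $\alpha\in(1/2,1)$ and $\rho\ge1$ be rational.*

1. *If $\rho\ge\rho^*(\alpha)$, every quadratic game has a $\rho$-equilibrium.*
2. *If $1\le\rho<\rho^*(\alpha)$, then* EQ$(\alpha,\rho)$ *is $\Sigma_2^p$-complete.*
3. *If $1<\rho<\rho^*(\alpha)$, then* GAP$(\alpha,\rho)$ *is NP-complete.*

*Both hardness statements hold for two players whose payoffs are linear in their own strategies.*

Part 1 is contained in Theorem 3.5. We prove hardness first and membership afterwards.

### 4.1. Encoding binary choices

Index the coordinates of $\mathbb R^{2N}$ by the literals $\ell$ of $N$ Boolean variables, and write $\bar\ell$ for the negation of $\ell$. Put
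$$\Delta_N=\{a\ge0\mid a_\ell+a_{\bar\ell}\le1\ \ \forall\,\ell\},\qquad D(a)=N-\sum_\ell a_\ell .$$
An *assignment* is a 0–1 point of $\Delta_N$ with $D(a)=0$. A point $a$ is *$\delta$-decided* if $\min\{a_\ell,a_{\bar\ell}\}<\delta$ for all $\ell$.

When $D(a)=0$, the row $a_{\bar\ell}+Za_\ell/Q\le1$ has risk $\psi(Q)$ if $a_\ell>0$ and risk zero if $a_\ell=0$. A joint constraint made of such rows therefore counts non-zero coordinates. The next lemma is a stable version of this observation. We use the bounds
$$\bar F(h)\le\psi(h)\le2\bar F(h)\le e^{-h^2/2},\qquad\frac12\le-\frac{\psi'(h)}{\psi(h)}\le2(h+1),\qquad h\ge0.\tag{4.1}$$
The second pair follows from $-\psi'=\varphi/F$, from $\bar F/2\le F\psi\le\bar F$, and from the standard estimate $\sqrt{2/\pi}\le\varphi(h)/\bar F(h)\le h+1$.

**Lemma 4.2.** *Let $N\ge1$ and $p\ge0$ be integers, let $\delta\in(0,1/5]$ be rational, and let $\vartheta\in(0,\log2)$ be rational or equal to $\theta$. In time polynomial in $N$, $p$ and the lengths of $\delta$ and $\vartheta$, one can construct a $2N\times(2N+p)$ matrix with independent entries that satisfies Assumption 2.3, and rationals $\tau\in(0,1/4]$ and $\varepsilon\in(0,\delta/72]$ with $1/\varepsilon=O(\delta^{-1}N\log(2N/\vartheta))$, such that:*

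*(i) $R(x)\le\vartheta$ whenever $0\le x\le(a+\tau\mathbf 1,\,3\cdot\mathbf 1)$ for some assignment $a$;*

*(ii) if $a\in\Delta_N$, $r\in\mathbb R^p_+$, $D(a)\le\varepsilon$ and $R(a,r)\le(1+\frac1{4N})\vartheta$, then $a$ is $\delta$-decided.*

**Proof.** Define $0<Q_-<Q_+$ by
$$\psi(Q_-)=\frac{\vartheta}{N+1/4},\qquad\psi(Q_+)=\frac{\vartheta}{N+1/2}.$$
Let $\Lambda$ be an integer that exceeds $1+\sqrt{2\log(5N^2/\vartheta)}$ by at most $2$. By (4.1), $Q_++1\le\Lambda$ and $\psi(\Lambda)\le\vartheta/(5N^2)$. Since $\log(\psi(Q_-)/\psi(Q_+))\ge1/(6N)$, (4.1) also gives $Q_+-Q_-\ge1/(12N\Lambda)$.

Compute a rational $Q$ in the middle third of $[Q_-,Q_+]$. Put $\kappa=1/(36N\Lambda^2)$ and $\varepsilon=\kappa\delta/2$. Then
$$Q_-\le(1-\kappa)Q<(1+\kappa)Q\le Q_+ .$$
With $m=2N+p$, choose a rational $\tau\in(0,1/4]$ such that
$$\frac{1-\tau}{(1+\tau)/Q+3m\tau}\ge(1-\kappa)Q,\qquad\frac{\varepsilon-\tau}{\tau/Q+3m\tau}\ge\Lambda.\tag{4.2}$$
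After clearing denominators, these are linear inequalities in $\tau$ that hold strictly at $0$. So $\tau$ can be chosen of polynomial length.

The matrix has one row for each literal $\ell$. This row has mean $1-\varepsilon$ in column $\bar\ell$ and mean $0$ elsewhere. Its standard deviation is $1/Q$ in column $\ell$ and $\tau$ elsewhere.

(i) The two left-hand sides in (4.2) are lower bounds for $h_\ell(x)$ when $a_\ell=1$ and $a_\ell=0$, respectively. Hence
$$R(x)\le\frac{N\vartheta}{N+1/4}+\frac{\vartheta}{5N}\le\vartheta .$$

(ii) If $a_\ell\ge\delta$, then
$$1-(1-\varepsilon)a_{\bar\ell}\le a_\ell+D(a)+\varepsilon\le(1+\kappa)a_\ell,\qquad\sigma_\ell(a,r)\ge a_\ell/Q,$$
and so $h_\ell(a,r)\le Q_+$. Each pair $\{\ell,\bar\ell\}$ has a coordinate of size at least $(1-\varepsilon)/2\ge\delta$. If some pair had two coordinates of size at least $\delta$, then
$$R(a,r)\ge\frac{N+1}{N+1/2}\,\vartheta>\Big(1+\frac1{4N}\Big)\vartheta,$$
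a contradiction. □

The next lemma joins these rows to a fixed matrix that witnesses $\rho<\rho^*(\alpha)$. The two parts share one risk budget.

**Lemma 4.3.** *Let $1\le\rho<\rho^*(\alpha)$. There are finitely many points $z^j\in(0,1]^d$ and a rational convex combination $z$ of them, depending only on $\alpha$ and $\rho$, with the following property. Given $N$ and a rational $\delta\in(0,1/5]$, one can construct in polynomial time a matrix $A$ with $d+2N$ columns that satisfies Assumption 2.3, and positive rationals $\tau$, $\beta$ and $s_2<s_1$ with $s_1+\beta N\le1/\rho$, such that:*

*(i) $C_\alpha(A)$ contains $(z^j,0)+\tau\mathbf 1$ for all $j$, and $(s_1z,a)+\tau\mathbf 1$ for all assignments $a$;*

*(ii) if $(g,a)\in C_\alpha(A)$, $a\in\Delta_N$ and $g\ge(s_2+\beta D(a))z$, then $D(a)\le\delta$ and $a$ is $\delta$-decided.*

*If $\rho=1$, the entries of $A$ can be taken independent.*

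**Proof.** Choose a matrix $A_0$ satisfying Assumption 2.3, with risk $R_0$, and points $z^j\in C_\alpha(A_0)$ having a convex combination $z$ with $R_0(z/\rho)>\theta$. For $\rho=1$, take the matrix in the proof of Lemma 3.3. After shrinking the points slightly, Lemma 3.1 and continuity give
$$R_0(z^j)<\theta<R_0(z/\rho).$$
By continuity again, we may take the data and the weights rational, and the points positive and rational. After rescaling the variables, the points lie in $(0,1]^d$.

The function
$$\chi(s)=R_0(sz)=\sum_k\psi\Big(\frac{1/s-\mu_k^Tz}{\sigma_k(z)}\Big)$$
is smooth on $(0,\infty)$, has positive derivative, and tends to $0$ as $s\to0$. Let $s_0\in(0,1/\rho)$ satisfy $\chi(s_0)=\theta$. Fix a rational $\beta_0\in(0,1/\rho-s_0)$ and put $\beta=\beta_0/N$.

Apply Lemma 4.2 with $p=d$ and $\vartheta=c_0(\delta/N)^4$, where $c_0>0$ is a small rational constant depending only on $\alpha$ and $\rho$. By bisection, find rationals $s_2<s_1<s_0$ with
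$$\theta-\Big(1+\frac1{4N}\Big)\vartheta\le\chi(s_2)<\chi(s_1)\le\theta-\Big(1+\frac1{8N}\Big)\vartheta .$$
We have $s_0-s_2=O(\vartheta)$ and $1/(\beta\varepsilon)=O(\delta^{-1}N^2\log(2N/\vartheta))$. Hence, if $c_0$ is small enough, then for all $N$ and $\delta$,
$$s_0-s_2\le\beta\varepsilon,\qquad R_0(z^j)\le\theta-2\vartheta .$$

The matrix $A$ has two groups of rows. The first consists of the rows from Lemma 4.2, with $g$ in the $p$ additional columns. The second consists of the rows of $A_0$, acting on $g$ and extended by independent $\mathcal N(0,\tau^2)$ entries in the columns of $a$.

For $g\neq0$, the risk of the second group is a fixed smooth function of $g$ and $\tau^2\|a\|^2$. We can therefore choose $\tau$ of polynomial length, and no larger than the value given by Lemma 4.2, so that at the points in (i) this risk exceeds $R_0(z^j)$, respectively $\chi(s_1)$, by at most $\vartheta/(8N)$. The first group has risk at most $\vartheta$ at these points. This proves (i).

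In (ii), every $h_k(g,a)$ is positive, so the added variance can only increase the risk. By (2.1), the second group has risk at least $R_0(g)\ge\chi(s_2+\beta D(a))$. Thus $s_2+\beta D(a)\le s_0$, which gives $D(a)\le\varepsilon\le\delta$. The first group has risk at most $\theta-\chi(s_2)\le(1+\frac1{4N})\vartheta$, and Lemma 4.2(ii) applies. □

### 4.2. Hardness

Both reductions use a function $H(x,y)$ that is affine in $x$ and linear in $y$, and the payoffs
$$u_1(x,y)=H(0,y)-H(x,y),\qquad u_2(x,y)=H(x,y).\tag{4.3}$$
Player 1 has a matrix from Lemma 4.3, and $X^1$ contains the points $(z^j,0)$. Hence $(z,0)\in\operatorname{conv}S^1$ by (2.1). Put $\hat x=(z/\rho,0)$.

Let $(x,y)$ be a $(\rho,\eta)$-equilibrium. Since $u_1$ is linear in $x$, the condition for player 1 gives $\rho u_1(\hat x,y)\le\rho u_1(x,y)+\eta$, that is, $\rho H(x,y)\le\rho H(\hat x,y)+\eta$. The condition for player 2 then yields
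$$\max_{y'\in S^2}H(x,y')\le\rho H(\hat x,y)+2\eta.\tag{4.4}$$

**Proof of hardness in Theorem 4.1(2).** Let $\mathcal B$ be a formula in conjunctive normal form, with three literals per clause and two blocks of variables. Call an assignment of the first block *good* if it has no extension that satisfies $\mathcal B$. Deciding whether a good assignment exists is $\Sigma_2^p$-complete [20,22].

Let the first block have $N_1\ge1$ variables and the set of literals $\mathcal L$. Add a new variable with positive literal $\star$, and let $N$ be the total number of variables. If $\rho>1$, add unused variables so that $(\rho-1)N\ge1$. In the game below, player 1 proposes an assignment of the first block, and player 2 may challenge it by making $\star$ true.

*Construction.* Player 2 chooses $y=(t,r_0,(r_\ell)_{\ell\in\mathcal L},\lambda)$, where $t\in\mathbb R^{2N}$, $r_0\in\mathbb R$ and $\lambda\in\mathbb R^d$. The matrix $A^2$ comes from Lemma 4.2 with $p=1+2N_1+d$, $\delta=1/5$ and $\vartheta=\theta$. Let $\varepsilon\le1/360$ be the number given by that lemma, and put
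$$c=(\rho-1)N+\varepsilon,\qquad\delta_0=\frac{\varepsilon}{5\rho c},\qquad\delta_1=\frac{\varepsilon}{4(N_1+c)},\qquad\eta=\frac\varepsilon4 .$$
The set $X^2$ consists of the vectors $y$ with coordinates in $[0,1]$ and $t\in\Delta_N$ such that
$$t_\star+\sum_{\ell\in E}t_{\bar\ell}\le3\quad\text{for every clause }E,\tag{4.5}$$
$$t_\star\le\delta_0+r_0,\qquad t_\star+t_\ell\le\tfrac32+r_\ell\quad\forall\,\ell\in\mathcal L.\tag{4.6}$$

Player 1 chooses $x=(g,a)\in X^1=[0,1]^d\times\Delta_{N_1}$. The matrix $A^1$ comes from Lemma 4.3 with parameters $N_1$ and $\delta_1$. Put $W=(N+c)/((s_1-s_2)\min_kz_k)$, and define the payoffs by (4.3) with
$$H(x,y)=\sum_\ell t_\ell+c\big(t_\star-r_0D(a)\big)-\sum_{\ell\in\mathcal L}r_\ell a_{\bar\ell}+W\lambda^T\big((s_1+\beta D(a))z-g\big).$$
This is a quadratic game, constructed in polynomial time.

*Suppose that a good assignment $a$ exists.* The strategy $x=(s_1z,a)$ is feasible, and
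$$H(x,y)=N-D(t)+ct_\star-\sum_{\ell\in\mathcal L}r_\ell a_{\bar\ell}.$$
Call $y$ *passive* if $r_0$, all $r_\ell$ and $\lambda$ vanish. For such $y$, the function $u_1(\cdot,y)$ is identically zero. It is therefore enough to find a passive strategy that satisfies the equilibrium condition of player 2.

Let $y$ maximize $H(x,\cdot)$ on $S^2$. If $H(x,y)\le\rho N$, take a passive $y^0$ whose component $t$ is an assignment with $\star$ false. It is feasible by Lemma 4.2(i), and $H(x,y^0)=N$. So $(x,y^0)$ is a $\rho$-equilibrium.

Otherwise $H(x,y)>\rho N=N+c-\varepsilon$, that is,
$$D(t)+c(1-t_\star)+\sum_{\ell\in\mathcal L}r_\ell a_{\bar\ell}<\varepsilon.\tag{4.7}$$
By Lemma 4.2(ii), each pair of coordinates of $t$ has one member below $1/5$ and one above $4/5-\varepsilon>0.79$. Declare the latter literal true.

Suppose that $\star$ is true. Since $4\cdot0.79>3$, (4.5) shows that this truth assignment satisfies $\mathcal B$. As $a$ is good, some true literal $\ell\in\mathcal L$ has $a_{\bar\ell}=1$. Then (4.6) gives $r_\ell>0.08>\varepsilon$, contradicting (4.7).

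Hence $t_\star<1/5$, and (4.7) gives $4c/5<\varepsilon$. This forces $\rho=1$, because $c\ge1$ otherwise. Thus $\delta_0=1/5$, and setting $r_0$, all $r_\ell$ and $\lambda$ to zero preserves (4.6). It preserves the chance constraint by (2.1), and it does not decrease $H(x,\cdot)$. We obtain a passive best response, and hence a Nash equilibrium.

*Suppose that no good assignment exists.* We claim that
$$\max_{y'\in S^2}H(x,y')\ge\rho N+\tfrac34\varepsilon,\qquad\forall\,x=(g,a)\in S^1.\tag{4.8}$$
If $g_k<(s_2+\beta D(a))z_k$ for some $k$, take $\lambda_k=1$ and all other coordinates of $y'$ zero. This strategy is feasible by Lemma 4.2(i), and it gives $H(x,y')\ge N+c=\rho N+\varepsilon$.

Otherwise Lemma 4.3(ii) shows that $D(a)\le\delta_1$ and that $a$ is $\delta_1$-decided. For each variable of the first block, make true a literal $\ell$ with $a_{\bar\ell}<\delta_1$. This assignment is not good, so it extends to an assignment $t$ that satisfies $\mathcal B$ and makes $\star$ true. Take $r_0=1$, $r_\ell=t_\ell$ and $\lambda=0$. The resulting $y'$ is feasible, and
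$$H(x,y')\ge N+c-(c+N_1)\delta_1=\rho N+\tfrac34\varepsilon .$$
This proves (4.8).

On the other hand, $s_1+\beta N_1\le1/\rho$ and (4.6) give, for every $y\in X^2$,
$$H(\hat x,y)\le N+c(t_\star-N_1r_0)\le N+c\delta_0 .$$
At a $(\rho,\eta)$-equilibrium, (4.4) would bound the left-hand side of (4.8) by $\rho N+\varepsilon/5+\varepsilon/2$. This contradicts (4.8), so there is no $(\rho,\eta)$-equilibrium. □

**Proof of hardness in Theorem 4.1(3).** Given a 3-SAT formula with $N$ variables, apply Lemma 4.3 with $\delta=1/10$. Let $X^1$ consist of the points $(g,a)\in[0,1]^d\times\Delta_N$ with $\sum_{\ell\in E}a_{\bar\ell}\le2$ for every clause $E$. Let $S^2=[0,1]^d$, as in Theorem 3.5(3). Use (4.3) with
$$H(x,\lambda)=\lambda^T\big((s_1+\beta D(a))z-g\big),\qquad\eta=\tfrac12(s_1-s_2)\min_kz_k .$$
If $a$ satisfies the formula, then $((s_1z,a),0)$ is a Nash equilibrium.

Conversely, $H(\hat x,\cdot)\le0$ on $S^2$, so (4.4) shows that $g\ge(s_2+\beta D(a))z$ at every $(\rho,\eta)$-equilibrium. By Lemma 4.3(ii), each pair of coordinates of $a$ has one member above $4/5$. Since $3\cdot4/5>2$, making these literals true satisfies every clause. □

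**Corollary 4.4.** *For each rational $\alpha\in(1/2,1)$, deciding whether a two-player zero-sum game with joint chance constraints has a Nash equilibrium is $\Sigma_2^p$-hard. This holds even if*

1. *the payoff is affine in each player's strategy;*
2. *each $X^i$ is a polytope in the open positive orthant whose image under the coordinatewise logarithm is convex;*
3. *all entries of $A^i$ are independent and normal, with non-negative means and positive variances.*

**Proof.** Use the first reduction with $\rho=1$. Its matrices satisfy condition 3. Replacing $u_1$ by $-H$ changes it by a function of $y$ alone, so the Nash equilibria are unchanged.

Let $\tau$ be the smaller of the two values given by Lemmas 4.2 and 4.3. Put $\omega^1=\tau\mathbf 1$. Let $\omega^2$ equal $\tau$ on $t$, $1/5+\tau$ on $r_0$, $3/2+2\tau$ on each $r_\ell$, and $1$ on $\lambda$. Replace $X^i$ by $X^i+\omega^i$ and $H$ by $H(x-\omega^1,y-\omega^2)$, and keep the matrices.

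In the old coordinates, the feasible sets become $\{v\in X^i\mid v+\omega^i\in C_\alpha(A^i)\}$. By (2.1), these are compact subsets of $S^i$ that are closed under decreasing coordinates within $X^i$. By part (i) of the two lemmas, they contain the points $(z^j,0)$ and all the explicit strategies used in the reduction. Its proof therefore applies unchanged.

In the new coordinates, (4.6) reads $t_\star\le r_0$ and $t_\star+t_\ell\le r_\ell$. Every other constraint is a positive lower bound on a coordinate or a constant upper bound on a sum of coordinates. Each of these constraints defines a convex set in logarithmic variables. □

For $\alpha\ge F(1)$, these games satisfy all hypotheses of [13, Theorem 3.14] except that the payoffs be non-increasing.

### 4.3. Membership

We need two lemmas. The second is proved in the Appendix.

**Lemma 4.5.** *Given a quadratic game, $i\in I$ and a rational $\zeta\in(0,1)$, there is a polynomial-time test on rational vectors of polynomially bounded length with the following properties. It accepts only points of $S^i$, and every point of $S^i$ is within $2\zeta$ of an accepted point in the maximum norm.*

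**Proof.** Let $x\in S^i$. By Lemma 3.1, the constraints hold at $x/(1+\zeta)$ with probability at least $F(q+q\zeta)\ge\alpha+c_\alpha\zeta$, for a rational constant $c_\alpha>0$. Write this point as a convex combination of at most $m_i+1$ vertices of $X^i$, and round the weights down to multiples of $\zeta/(m_i+1)$.

The resulting point has polynomial length and is within $2\zeta$ of $x$. It lies in $X^i$ because $0\in X^i$. By (2.1), its probability is still at least $\alpha+c_\alpha\zeta$. The test checks membership in $X^i$, computes the probability with error at most $c_\alpha\zeta/2$, and accepts if the computed value is at least $\alpha+c_\alpha\zeta/2$. □

**Lemma 4.6.** *Fix $\rho>1$. Given a quadratic game, a rational $x^{-i}$ and a rational $\eta'>0$, one can compute in polynomial time a number $V_i$ with*
$$u_i^*-\eta'\le V_i\le\rho u_i^*+\eta',\qquad\text{where }u_i^*=\max_{v\in S^i}u_i(v,x^{-i}).$$

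**Proof of membership in Theorem 4.1.** Put $\eta'=\eta/(10\rho)$. Choose $\zeta$ of polynomial length so that moving every coordinate by at most $2\zeta$ changes each payoff by at most $\eta'$. Use the tests of Lemma 4.5.

For EQ, consider the following statement: there is an accepted profile $x$ such that $u_i(v,x^{-i})\le\rho u_i(x)+\eta/2$ for all $i$ and all accepted $v$. If a $\rho$-equilibrium exists, an accepted profile within $2\zeta$ of it makes the statement true, since $(\rho+1)\eta'\le\eta/2$. Conversely, any such $x$ is a $(\rho,\eta)$-equilibrium, since $\eta/2+\eta'\le\eta$. Hence EQ belongs to $\Sigma_2^p$.

For GAP, guess an accepted profile $x$ and check that $V_i\le\rho u_i(x)+\eta/2$ for all $i$. Within $2\zeta$ of a Nash equilibrium we have $u_i^*\le u_i(x)+2\eta'$, so the check succeeds. Conversely, any profile that passes the check is a $(\rho,\eta)$-equilibrium. Hence GAP belongs to NP. □

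## Appendix. Proof of Lemma 4.6

**Proof.** We drop the index $i$ and write $\rho=1+2\varepsilon$. We construct polynomially many convex sets $T$ with
$$C_\alpha(A)\subset\bigcup T\subset\rho\,C_\alpha(A).\tag{A.1}$$

Fix an integer $Q\ge\max\{1,q\}$ such that $e^{-\varepsilon q/2}+3/(2\varepsilon Q)\le1$. Call the numbers $q(1+\varepsilon)^j\le Q$, $j=0,1,\dots$, *levels*. A *pattern* is a set $J$ of rows together with levels $l_k$, $k\in J$, such that
$$\sum_{k\in J}\psi((1+\varepsilon)l_k)\le\theta.$$
The admissible multisets of levels form a finite list that depends only on $\alpha$ and $\rho$. So the patterns can be enumerated in polynomial time.

Define the convex functions
$$\Psi_k(x)=\sup_{h\ge Q}e^{-h^2/2}\big(\mu_k^Tx+h\sigma_k(x)-1\big)_+ .$$
For a pattern, put $l_k=Q$ for $k\notin J$, and let $T$ consist of the points $x\ge0$ with
$$\mu_k^Tx+l_k\sigma_k(x)\le1\quad\forall\,k,\qquad\sum_{k\notin J}\Psi_k(x)\le\frac{3\theta}Q .$$

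Let $x\in C_\alpha(A)$ be non-zero, and write $h_k=h_k(x)$. Take $J=\{k\mid h_k<Q\}$. For $k\in J$, let $l_k$ be the largest level not exceeding $h_k$. This is a pattern, because $(1+\varepsilon)l_k>h_k$. For $k\notin J$ and $h\ge h_k$,
$$\mu_k^Tx+h\sigma_k(x)-1=(h-h_k)\sigma_k(x)\le(h-h_k)/h_k .$$
We also have $h^2/2\ge h_k^2/2+h_k(h-h_k)$ and $\psi(h_k)\ge\varphi(h_k)/(2h_k)$. Therefore
$$\Psi_k(x)\le\frac{e^{-h_k^2/2}}{e\,h_k^2}\le\frac{3\psi(h_k)}{Q},$$
and $x\in T$.

Conversely, let $x\in T$ be non-zero, and put $h_k'=h_k(x/\rho)=(\rho-\mu_k^Tx)/\sigma_k(x)$. Since $\mu_k^Tx\ge0$, we have $h'_k\ge\rho l_k$. For $k\in J$, this gives $h_k'\ge(1+\varepsilon)l_k+\varepsilon q$. By (4.1), these rows have total risk at most $e^{-\varepsilon q/2}\theta$ at $x/\rho$. For $k\notin J$, the choice $h=h_k'$ and (4.1) give $\Psi_k(x)\ge2\varepsilon\psi(h_k')$. These rows therefore have total risk at most $3\theta/(2\varepsilon Q)$. Thus $R(x/\rho)\le\theta$, which proves (A.1).

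The payoff is concave and vanishes at $0$, and $0\in X$. By (A.1), its largest value on the sets $X\cap T$ lies in $[u^*,\rho u^*]$.

The nonlinear constraints of $T$ are convex and can be evaluated to any precision in polynomial time. Indeed, a positive supremum in $\Psi_k$ is attained at $Q$ or at a root of a quadratic equation. These constraints hold at $0$ with a constant margin, so they can be replaced by an exact penalty whose coefficient has polynomial length. Each problem then becomes the maximization of a concave function over the rational polytope $X$. The ellipsoid method solves it to accuracy $\eta'$ in polynomial time [5]. □
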